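# A One-Step Proof of the Bellman Residual Bound for Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main guarantee of Pérolat, Piot, Geist, Scherrer and Pietquin (2016, Theorem 1): in a zero-sum Markov Game, a weighted norm of the Optimal Bellman Residual (OBR) bounds the loss of a greedy strategy. The inequality is false as printed, as a game with one state shows. Two corrections are needed, one to a strategy and one to a norm exponent. We prove the corrected theorem with the original constant, for every $\mathcal L_p$ loss with $1\le p<\infty$. The proof applies convexity to a single Bellman step and sums against the occupancy measure, so no recursion has to be solved. The same lemma gives the optimal constant in $\mathcal L_2$, and an explicit form of the second theorem of that paper, on the Newton direction.

## 1. Introduction

In a zero-sum Markov Game (MG), two opponents jointly control a Markov chain, and one pays the other a reward at each step (Shapley, 1953). A Markov Decision Process (MDP) is the case where the second player has only one action. A large game can be solved approximately by finding a function $Q$ with a small OBR and playing greedily with respect to it. This is justified when the residual bounds the loss of the greedy strategy.

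In the supremum norm, such bounds go back to Williams & Baird (1993); see Badger et al. (2025, Proposition 3.1) for games. Weighted $\mathcal L_p$ bounds for MDPs were given by Munos (2007) and Piot et al. (2014). They involve concentrability coefficients, which compare the distribution visited by a strategy with the one defining the norm. Farahmand et al. (2010) showed that an $\mathcal L_2$ norm of the density can serve as such a coefficient. Pérolat et al. (2016) stated a weighted bound for zero-sum MGs, and Pérolat et al. (2017) gave a related one for general-sum games. For the expected return in an MDP, Xie & Jiang (2020) gave a very short telescoping argument.

Our first contribution is a proof of the weighted bound that extends this telescoping to every $p$, by applying convexity first (Section 3). Our second is a counterexample to the printed statement of Pérolat et al. (2016). That statement cannot be proved literally, and neither of our two corrections suffices alone (Section 4). Finally, we obtain their theorem on the Newton direction from the same lemma (Section 5). No result of that paper is used.

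## 2. Background

Consider an MG with finitely many states and actions, a reward $r(s,a,b)$, a transition kernel $K(s'|s,a,b)$ and a discount factor $\gamma\in[0,1)$. Let $X$ be the set of triples $(s,a,b)$. Functions on $X$ are column vectors. Inequalities, powers and the parts $f_\pm=\max(\pm f,0)$ are taken entrywise.

Stationary randomized strategies $\mu$ of the maximizer and $\nu$ of the minimizer define the stochastic matrix
$$P_{\mu,\nu}[(s,a,b),(s',a',b')]=K(s'|s,a,b)\,\mu(a'|s')\,\nu(b'|s')$$
and the Bellman operators
$$\mathcal T_{\mu,\nu}Q=r+\gamma P_{\mu,\nu}Q,\qquad \mathcal T_\mu Q=\min_\nu \mathcal T_{\mu,\nu}Q,\qquad \mathcal T^*Q=\max_\mu\mathcal T_\mu Q .$$
Strategies are chosen state by state, so each extremum is attained at all entries at once. The operators are monotone and are $\gamma$-contractions in the supremum norm. Let $Q_\mu$ and $Q^*$ be the fixed points of $\mathcal T_\mu$ and $\mathcal T^*$. Iterating $\mathcal T^*$ on the inequality $Q_\mu\le \mathcal T^*Q_\mu$ gives the standard fact $Q_\mu\le Q^*$.

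Let $\rho$ be a probability distribution on $X$ with positive entries. Write $\|f\|_{p,\rho}=(\rho^\top|f|^p)^{1/p}$ and $\|f\|_{\infty,\rho}=\max|f|$. The discounted occupancy measure of $(\mu,\nu)$ is the probability distribution $d_{\mu,\nu}^\top=(1-\gamma)\rho^\top(I-\gamma P_{\mu,\nu})^{-1}$. It satisfies the balance equation
$$d_{\mu,\nu}^\top(I-\gamma P_{\mu,\nu})=(1-\gamma)\rho^\top. \tag{1}$$
For $q\in[1,\infty]$, let $q'$ be the conjugate exponent and define the concentrability coefficient
$$C_q(\mu,\nu)=\|d_{\mu,\nu}/\rho\|_{q,\rho}.$$

Given $Q\in\mathbb R^X$, we follow the notation of Pérolat et al. (2016) and take any strategies satisfying the following equations.

| Strategy | Role | Equation |
|---|---|---|
| $\mu$ | greedy for $Q$ | $\mathcal T_\mu Q=\mathcal T^*Q$ |
| $\mu^*$ | optimal | $\mathcal T_{\mu^*}Q^*=Q^*$ |
| $\nu$ | reply to $\mu$ according to $Q$ | $\mathcal T_{\mu,\nu}Q=\mathcal T_\mu Q$ |
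| $\tilde\nu$ | reply to $\mu^*$ according to $Q$ | $\mathcal T_{\mu^*,\tilde\nu}Q=\mathcal T_{\mu^*}Q$ |
| $\bar\nu$ | true best response to $\mu$ | $\mathcal T_{\mu,\bar\nu}Q_\mu=Q_\mu$ |

Their Theorem 1 is printed as
$$\|Q^*-Q_\mu\|_{2,\rho}\le\frac{2}{1-\gamma}\left(\frac{C_2(\mu,\nu)+C_2(\mu^*,\tilde\nu)}{2}\right)^{1/2}\|\mathcal T^*Q-Q\|_{2,\rho}. \tag{2}$$
Two corrections are needed.

1. The strategy $\nu$ should be $\bar\nu$. This appears to be a misprint, since the original statement defines $\bar\nu$ and does not use it.
2. The exponents must match. An $\mathcal L_2$ residual goes with $C_\infty$, as in Piot et al. (2014), whereas $C_2$ goes with an $\mathcal L_4$ residual.

We prove both ways of making the second correction at once.

## 3. One-Step Convexity on the OBR

### 3.1. Convexity on a Single Bellman Step

The right-hand side of a Bellman inequality is an average, with weight $1-\gamma$ on the present and weight $\gamma$ on the next step. The inequality therefore survives any nondecreasing convex map.

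**Lemma 1.** *Let $P$ and $d$ be the matrix and the occupancy measure of any pair of strategies, and let $1\le p<\infty$. If $f\le g+\gamma Pf$, then*
$$(1-\gamma)\|f_+\|_{p,\rho}\le\|g_+\|_{p,d}.$$

*Proof.* Apply the nondecreasing convex map $t\mapsto t_+^p$ to $f\le(1-\gamma)\frac{g}{1-\gamma}+\gamma Pf$. This gives
$$(I-\gamma P)f_+^p\le(1-\gamma)^{1-p}g_+^p .$$
Multiply by $d^\top\ge0$ and use (1) to get $(1-\gamma)^p\rho^\top f_+^p\le d^\top g_+^p$. ∎

### 3.2. From the OBR to the Loss of the Greedy Strategy

The loss is the sum of $Q^*-Q$ and $Q-Q_\mu$, and each of these satisfies an inequality of the above form.

**Theorem 1.** *Let $Q\in\mathbb R^X$ and let $\mu,\mu^*,\tilde\nu,\bar\nu$ be as in Section 2. For all $1\le p<\infty$ and $1\le q\le\infty$,*
$$\|Q^*-Q_\mu\|_{p,\rho}\le\frac{2}{1-\gamma}\left(\frac{C_q(\mu,\bar\nu)+C_q(\mu^*,\tilde\nu)}{2}\right)^{1/p}\|\mathcal T^*Q-Q\|_{pq',\rho}.$$

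*Proof.* Let $e=\mathcal T^*Q-Q$. Since $Q^*=\mathcal T_{\mu^*}Q^*\le\mathcal T_{\mu^*,\tilde\nu}Q^*$ and $\mathcal T^*Q\ge\mathcal T_{\mu^*}Q=\mathcal T_{\mu^*,\tilde\nu}Q$,
$$Q^*-Q\le e+\gamma P_{\mu^*,\tilde\nu}(Q^*-Q). \tag{3}$$
Since $\mathcal T^*Q=\mathcal T_\mu Q\le\mathcal T_{\mu,\bar\nu}Q$ and $Q_\mu=\mathcal T_{\mu,\bar\nu}Q_\mu$,
$$Q-Q_\mu\le -e+\gamma P_{\mu,\bar\nu}(Q-Q_\mu). \tag{4}$$
As $0\le Q^*-Q_\mu\le(Q^*-Q)_++(Q-Q_\mu)_+$, the triangle inequality and Lemma 1 give
$$(1-\gamma)\|Q^*-Q_\mu\|_{p,\rho}\le\|e_+\|_{p,d_{\mu^*,\tilde\nu}}+\|e_-\|_{p,d_{\mu,\bar\nu}} .$$
By Hölder's inequality, $\|e_\pm\|_{p,d}\le\|d/\rho\|_{q,\rho}^{1/p}\|e\|_{pq',\rho}$ for either measure $d$. The claim follows from $x^{1/p}+y^{1/p}\le2\left(\frac{x+y}{2}\right)^{1/p}$. ∎

The proof is unchanged if $\rho$ has zero entries, provided the two densities exist. Three cases are closest to (2).

- $(p,q)=(2,\infty)$ keeps the $\mathcal L_2$ loss and the $\mathcal L_2$ residual, and uses $C_\infty$.
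- $(p,q)=(2,2)$ keeps the $\mathcal L_2$ loss and $C_2$, and uses the $\mathcal L_4$ residual.
- $(p,q)=(1,2)$ keeps $C_2$ and the $\mathcal L_2$ residual, and bounds the $\mathcal L_1$ loss.

In the first case the constant can be multiplied by $\sqrt{\gamma/2}$. To do so, we split the loss at $\mathcal T^*Q$ and use the fact that $e_+$ and $e_-$ have disjoint supports.

**Proposition 1.** *With the same notation,*
$$\|Q^*-Q_\mu\|_{2,\rho}\le\frac{\sqrt\gamma}{1-\gamma}\Big(C_\infty(\mu,\bar\nu)+C_\infty(\mu^*,\tilde\nu)\Big)^{1/2}\|\mathcal T^*Q-Q\|_{2,\rho}.$$

*Proof.* See Appendix A.1. ∎

### 3.3. Comparison with Earlier Proofs

Pérolat et al. (2016) defer their proof to an appendix that was not available to us. For MDPs they refer to Piot et al. (2014), whose result belongs to the line of analysis of Munos (2007). Transposed to games, that analysis starts from the classical inequalities (3) and (4) and has four further stages:

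1. It solves both recursions, using the positivity of the resolvents, to obtain
$$Q^*-Q_\mu\le\left[(I-\gamma P_{\mu^*,\tilde\nu})^{-1}-(I-\gamma P_{\mu,\bar\nu})^{-1}\right]e .$$
2. It passes to $|e|$ and normalizes the sum of the resolvents into a new stochastic matrix.
3. It applies Jensen's inequality to that matrix.
4. It integrates against $\rho$ and changes measure.

Our proof dispenses with the first two stages, at the cost of a triangle inequality. Convexity acts on one transition of the game, and the infinite horizon enters only through the measure $d$ that already appears in the statement.

The shortest related argument we know is that of Xie & Jiang (2020, Lemma 1 and Theorem 2), which also avoids solving the recursions by using the balance equation. It bounds an expected return in an MDP, which corresponds to $p=1$. To reach $p=2$ from it, one would apply it at each starting point and then return to stages 2–4. Lemma 1 instead telescopes the $p$-th power directly.

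The pairing of Jensen's inequality with a balance equation is not ours. It proves the contraction lemma of Tsitsiklis & Van Roy (1997) for stationary distributions, and its discounted analogue (see van der Laan & Kallus, 2026, Lemma S2). The Hölder step follows Farahmand et al. (2010). What we add is the one-sided form in Lemma 1, which applies directly to the inequalities produced by a maximum or a minimum. The earlier arguments are already short, so the saving is modest in absolute terms.

## 4. A One-State Game

A single example shows that both corrections are needed and that Proposition 1 is sharp.

**Proposition 2.** *Fix any $\gamma\in(0,1)$.*

1. *Inequality (2) is false, and remains false if $C_2$ is replaced by $C_\infty$.*
2. *It remains false if $\nu$ is replaced by $\bar\nu$ and $C_2$ is kept, even with an $\mathcal L_m$ residual for any $1\le m<4$.*
3. *The factor $\sqrt\gamma/(1-\gamma)$ in Proposition 1 cannot be decreased.*

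*Proof.* Take one state and two actions per player, with the maximizer choosing the row. For $0<\epsilon\le1/4$, let
$$r=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad Q=\begin{pmatrix}-\epsilon&0\\0&\epsilon\end{pmatrix},\qquad \rho=\begin{pmatrix}\frac{1-\epsilon}3&\frac{1-\epsilon}3\\[2pt]\frac{1-\epsilon}3&\epsilon\end{pmatrix}.$$

In the matrix $Q$, row 2 and column 1 are strictly dominant for their players, and the value is $0$. Hence $\mu=2$, $\nu=\tilde\nu=1$ and $\mathcal T^*Q=r$. The matrix $r$ also has value $0$, which only row 1 guarantees, so $Q^*=r$ and $\mu^*=1$. Against row 2 the minimizer should always play column 2, so $\bar\nu=2$ and $Q_\mu=r-\frac{\gamma}{1-\gamma}$. All five strategies are unique.

The loss and the residual therefore satisfy
$$\|Q^*-Q_\mu\|_{2,\rho}=\frac{\gamma}{1-\gamma},\qquad e=\begin{pmatrix}\epsilon&0\\0&-1-\epsilon\end{pmatrix},\qquad \|e\|_{2,\rho}\le(1+2\epsilon)\sqrt\epsilon,$$
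and $\|e\|_{m,\rho}\le3\epsilon^{1/m}$ for all $m\ge1$.

A pure pair $(a,b)$ has occupancy measure $(1-\gamma)\rho+\gamma\mathbf 1_{(a,b)}$, so $C_q(a,b)\le1-\gamma+\gamma\rho(a,b)^{-1/q'}$. Thus $C_q(\mu,\nu)$ and $C_q(\mu^*,\tilde\nu)$ are at most $4$ for every $q$, while
$$C_2(\mu,\bar\nu)\le\epsilon^{-1/2},\qquad C_\infty(\mu,\bar\nu)\le1+\gamma/\epsilon .$$

Now let $\epsilon\to0$, which leaves the loss unchanged. In case 1 the proposed bound is at most $\frac{4}{1-\gamma}(1+2\epsilon)\sqrt\epsilon$. In case 2 it is $O(\epsilon^{1/m-1/4})$. Both tend to zero. The bound of Proposition 1 is at most $\frac{1+2\epsilon}{1-\gamma}\sqrt{\gamma(\gamma+5\epsilon)}$, which tends to the loss. ∎

For instance, with $\gamma=1/2$ and $\epsilon=1/100$, the left-hand side of (2) is $1$ and the right-hand side is at most $0.816$. The distribution $\rho$ has to cover the opponent's true best response. Cui & Du (2022) use two-action games to show a similar need for coverage of deviations in offline learning.

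## 5. Newton's Direction on the OBR

Let $\Phi$ be a feature matrix with rows indexed by $X$ and linearly independent columns, and let $\mathcal J(\omega)=\frac12\|\Phi\omega-\mathcal T^*\Phi\omega\|_{2,\rho}^2$. Pérolat et al. (2016) differentiate $\mathcal J$ after freezing a minimax pair for $\Phi\omega$, with matrix $P_\omega$. Writing $\Delta_\rho=\mathrm{diag}(\rho)$ and $B_\omega=(I-\gamma P_\omega)\Phi$, the resulting gradient and Hessian are
$$G_\omega=B_\omega^\top\Delta_\rho(B_\omega\omega-r),\qquad H_\omega=B_\omega^\top\Delta_\rho B_\omega .$$
Their Theorem 2, in whose display $\mathcal J$ must be read as its gradient, bounds the cosine between $G_\omega$ and $H_\omega^{-1}G_\omega$ away from zero. Lemma 1 gives this with an explicit constant.

**Theorem 2.** *Let $\rho_{\min}$ be the least entry of $\rho$, $\lambda>0$ the least eigenvalue of $\Phi^\top\Delta_\rho\Phi$, and $L$ the largest Euclidean norm of a row of $\Phi$. Then $H_\omega$ is invertible for every $\omega$ and, whenever $G_\omega\ne0$,*
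$$\frac{G_\omega^\top H_\omega^{-1}G_\omega}{\|G_\omega\|_2\,\|H_\omega^{-1}G_\omega\|_2}\ge\delta:=\frac{1-\gamma}{1+\gamma}\,\frac{\sqrt{\rho_{\min}\lambda}}{L}.$$

*Proof.* See Appendix A.2. ∎

The constant does not depend on the rewards, the transitions or the choice of minimax pair.

## 6. Conclusion

Both theorems of Pérolat et al. (2016) follow from one use of convexity on a Bellman step, once the first is corrected. Its printed form fails on a one-state game. Its corrected form holds with the original constant, and with a smaller, optimal one when $(p,q)=(2,\infty)$. We have not determined the optimal constants for the other exponents.

## A. Remaining Proofs

### A.1. Proof of Proposition 1

Let $u=Q^*-\mathcal T^*Q$ and $w=\mathcal T^*Q-Q_\mu$. Inequalities (3) and (4) read
$$u\le\gamma P_{\mu^*,\tilde\nu}\,e+\gamma P_{\mu^*,\tilde\nu}\,u,\qquad w\le\gamma P_{\mu,\bar\nu}(-e)+\gamma P_{\mu,\bar\nu}\,w .$$
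For any pair of strategies, with matrix $P$ and occupancy measure $d$, equation (1) gives $\gamma d^\top P\le d^\top$. By convexity, every $h\in\mathbb R^X$ then satisfies
$$\|(\gamma Ph)_+\|_{2,d}^2\le\gamma^2d^\top Ph_+^2\le\gamma\, d^\top h_+^2\le\gamma\,\|d/\rho\|_{\infty,\rho}\,\|h_+\|_{2,\rho}^2 .$$
Apply Lemma 1 to $u$ and $w$, and this estimate to $h=e$ and $h=-e$. Since $0\le Q^*-Q_\mu\le u_++w_+$,
$$(1-\gamma)\|Q^*-Q_\mu\|_{2,\rho}\le\sqrt{\gamma C_\infty(\mu^*,\tilde\nu)}\,\|e_+\|_{2,\rho}+\sqrt{\gamma C_\infty(\mu,\bar\nu)}\,\|e_-\|_{2,\rho}.$$
The Cauchy–Schwarz inequality and $\|e_+\|_{2,\rho}^2+\|e_-\|_{2,\rho}^2=\|e\|_{2,\rho}^2$ finish the proof. ∎

### A.2. Proof of Theorem 2

For a parameter vector $z$, let $f=\Phi z$ and $g=(I-\gamma P_\omega)f$, so that $z^\top H_\omega z=\|g\|_{2,\rho}^2$. Let $d$ be the occupancy measure of the frozen pair. Apply Lemma 1 with $p=2$ to $(f,g)$ and to $(-f,-g)$, and add the squares:
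$$(1-\gamma)^2\lambda\|z\|_2^2\le(1-\gamma)^2\|f\|_{2,\rho}^2\le\|g\|_{2,d}^2\le\|g\|_{2,\rho}^2/\rho_{\min}.$$
In the other direction, $\|g\|_{2,\rho}\le\max|g|\le(1+\gamma)L\|z\|_2$. The eigenvalues of the symmetric matrix $H_\omega$ therefore lie between $m=(1-\gamma)^2\rho_{\min}\lambda>0$ and $M=(1+\gamma)^2L^2$.

Multiplying the inequalities $m\|z\|_2^2\le z^\top H_\omega z$ and $\|H_\omega z\|_2^2\le M\,z^\top H_\omega z$ gives
$$z^\top H_\omega z\ge\sqrt{m/M}\,\|z\|_2\,\|H_\omega z\|_2 .$$
Take $z=H_\omega^{-1}G_\omega$ and note that $\sqrt{m/M}=\delta$. ∎
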